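# Column Subset Selection by Sampling and Pruning: Extremal Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropp's algorithms for the Kashin–Tzafriri and Bourgain–Tzafriri theorems draw a random set of columns and then use a matrix factorization to discard up to half of them. This paper asks what fraction of the sample must be discarded, on average, for the worst real matrix with unit columns. The sample is uniform, and its size is at most $\delta$ times the stable rank.

To bring the squared norm down to an integer $t>\delta$, a perturbed repeated basis forces us to discard the fraction $\mathrm e^{-\delta}\delta^{t-1}/t!$. No matrix forces more than $15t^{3/2}$ times as much. For fixed $t\ge2$ and $\delta\to0$, the example is asymptotically extremal, constant included. To bring the squared condition number down to $(1+u)/(1-u)$, where $0<u<1$, the worst fraction has order $\min\{1,\delta/u^2\}$. It is asymptotic to $\delta/(2u^2)$ when $u$ and $\delta/u^2$ tend to zero, and the extremal example comes from a projective plane. A third example shows that pruning by the weights of an optimal Pietsch factorization can leave an exponentially larger norm than necessary. The matching upper bounds come from barrier arguments, one of which turns the matrix Chernoff bound into a count of discarded summands.

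## 1. Introduction

*Sampling and pruning* is a strategy for finding a column submatrix with a good spectrum: draw columns at random, then remove the ones that spoil the sample. Tropp [Tro08] used it to make two classical selection theorems algorithmic. We study how far the strategy can be pushed.

All matrices are real. A matrix is *standardized* if each column has unit length, and $A_\tau$ is the submatrix with columns in $\tau$. We write $\|\cdot\|$ for the spectral norm, $\kappa$ for the condition number, and $\preceq$ for the semidefinite order. Set
$$
\operatorname{st.rank}(A)=\frac{\|A\|_{\rm F}^2}{\|A\|^2}
\qquad\text{and}\qquad
\|B\|_{\infty\to2}=\max_{\|x\|_\infty\le1}\|Bx\|_2 .
$$
The letters $\mathrm c$ and $\mathrm C$ denote positive universal constants.

Let $A$ be standardized with $n$ columns. A *$\delta$-sample* is a uniformly random set $\sigma$ of $s$ column indices, where
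$$
1\le s\le\min\{n,\ \delta\cdot\operatorname{st.rank}(A)\}.
$$
For $t\ge1$ and $0<u<1$, define
$$
\begin{aligned}
\varepsilon_{\rm norm}(\delta,t)&=\sup_{A,s}\ \frac1s\,\mathbb E\min\Big\{|\sigma\setminus\tau|:\ \tau\subset\sigma,\ \|A_\tau\|^2\le t\Big\},\\
\varepsilon_{\rm cond}(\delta,u)&=\sup_{A,s}\ \frac1s\,\mathbb E\min\Big\{|\sigma\setminus\tau|:\ \tau\subset\sigma,\ \kappa(A_\tau)^2\le \tfrac{1+u}{1-u}\Big\}.
\end{aligned}
$$
The suprema range over $\delta$-samples from standardized matrices of all dimensions. A lower bound on either quantity applies to every pruning method, whatever its cost.

The Kashin–Tzafriri argument in [Tro08] takes $\delta=2$, discards up to half the sample, and reaches norm $15$. The Bourgain–Tzafriri argument takes a small constant $\delta$, discards up to half the sample, and reaches $\kappa\le\sqrt3$, which corresponds to $u=1/2$. With other thresholds in Propositions 2.3 and 5.4 of that paper, the same arguments discard the fractions
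$$
O(1/t)\qquad\text{and}\qquad O\big(\sqrt\delta/u\big)\tag{1.1}
$$
with constant probability, for $\delta\le2$. Neither rate is the true one.

### 1.1. Contributions

The first result says that repetition of columns is essentially the worst obstruction to a small norm.

**Theorem 1.1 (Norm).** *For every $\delta>0$ and every integer $t>\delta$,*
$$
\frac{\mathrm e^{-\delta}\delta^{t-1}}{t!}\ \le\ \varepsilon_{\rm norm}(\delta,t)\ \le\ 15\,t^{3/2}\cdot\frac{\mathrm e^{-\delta}\delta^{t-1}}{t!}.\tag{1.2}
$$
*If a real number $t>1$ is fixed and $\delta\to0$, then $\varepsilon_{\rm norm}(\delta,t)=\Theta_t(\delta^{\lceil t\rceil-1})$. If this $t$ is an integer, then*
$$
\varepsilon_{\rm norm}(\delta,t)=(1+o(1))\,\frac{\delta^{t-1}}{t!}.
$$

Fix $\delta$, and allow a small fraction $\varepsilon$ of discards. The bounds (1.2) locate the least attainable integer $t$ within an additive error of two, and
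$$
t=(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0.\tag{1.3}
$$
The constants are modest. At $\delta=2$, our algorithm reaches norm $3$ and discards less than four percent of the sample on average.

For the condition number, a different example is extremal.

**Theorem 1.2 (Condition number).** *For every $\delta>0$ and $0<u<1$,*
$$
\mathrm c\min\{1,\delta/u^2\}\le\varepsilon_{\rm cond}(\delta,u)\le\mathrm C\min\{1,\delta/u^2\}.
$$
*If $u\to0$ and $\delta/u^2\to0$, then $\varepsilon_{\rm cond}(\delta,u)=(1+o(1))\,\delta/(2u^2)$.*

One might hope that a better analysis of the Pietsch factorization would yield (1.3). The third example rules this out for the optimal factorization. Call $B=TD$ *optimal* if $D$ is nonnegative and diagonal, $\operatorname{trace}(D^2)=1$, and $\|T\|$ is as small as possible. The numbers $d_{jj}$ are the *weights*.

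**Theorem 1.3 (Pietsch weights).** *For each $0<\varepsilon\le1/100$, there are a standardized matrix $A$ and a $2$-sample $\sigma$ for which the following holds with probability at least $0.99$. Take an optimal factorization of $A_\sigma$, and discard at most $\varepsilon|\sigma|$ columns in decreasing order of weight. Then the remaining set $\tau$ satisfies*
$$
\|A_\tau\|^2\ge\frac{1}{5\sqrt\varepsilon}.
$$

The closest earlier work falls into three groups.

- Matrix concentration controls the unpruned sample, at the price of a logarithm of the dimension or the stable rank [AW02, RV07, Tro12]. Gittens and Tropp [GT11] also control the interior eigenvalues.
- Factorization has been used to prune matrices with independent heavy-tailed entries [RV18, JSS20]. In that setting, a polynomial loss in $1/\varepsilon$ is necessary.
- Barrier and interlacing methods give good constants when the columns may be chosen from the whole matrix [SS12, You12, Rav16]. They do not aim to retain most of a given sample.

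We know of no earlier dimension-free improvement on (1.1).

Our upper bounds build on the moving barrier of Batson, Spielman, and Srivastava [BSS12], its use for random vectors by Srivastava and Vershynin [SV13], and the pessimistic estimators of Wigderson and Xiao [WX08]. The added ingredient is to let the potential pay for each discarded column.

### 1.2. Overview

Section 2 describes the limits of factorization and proves Theorem 1.3. Section 3 gives the example and the algorithm behind (1.2). Section 4 does the same for Theorem 1.2. Section 5 lists what remains open. Appendix A completes Theorem 1.1 by treating the limit $\delta\to0$.

## 2. The Limits of Factorization

### 2.1. Intuitions

It is tempting to count the eigenvalues above $t$ and expect to discard one column for each. This reasoning fails. Consider $s>10t$ unit vectors whose pairwise inner products all equal $10t/s$. Their Gram matrix has a single eigenvalue above $t$, yet at least nine tenths of the vectors must go before that eigenvalue falls to $t$.

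We must therefore show that random samples avoid such diffuse outliers. In [Tro08], the $(\infty,2)$ norm serves this purpose. We first determine exactly how much that norm can certify.

### 2.2. What the $(\infty,2)$ norm can certify

**Proposition 2.1.** *Let $B$ have $s$ columns, and let $0\le k<s$ be an integer. There is a set $\tau$ with*
$$
|\tau|\ge s-k\qquad\text{and}\qquad\|B_\tau\|\le\frac{\|B\|_{\infty\to2}}{\sqrt{k+1}}.
$$
*The bound is best possible for each $k$ and $s$.*

*Proof.* Let $\lambda$ be the minimum of $\|B_\tau\|^2$ over $|\tau|\ge s-k$, and put $f(x)=\|Bx\|_2^2-\lambda\|x\|_2^2$. Among the points of $[-1,1]^s$ with $f(x)\ge0$, choose one with the most coordinates equal to $\pm1$.

Suppose there are at most $k$ such coordinates. By the definition of $\lambda$, the other coordinates support a nonzero vector $v$ with $f(v)\ge0$. After a change in the sign of $v$, if necessary, $f(x+hv)\ge0$ for all $h\ge0$. Increasing $h$ until another coordinate reaches $\pm1$ contradicts the choice of $x$. Hence
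$$
\|B\|_{\infty\to2}^2\ge\|Bx\|_2^2\ge\lambda\|x\|_2^2\ge\lambda(k+1).
$$
Equality holds when $B$ has $k+1$ orthonormal columns and its other columns vanish. ∎

The proof uses the rounding idea of Beck and Fiala [BF81]; see [BP09] for a related result on quadratic forms over the cube. The proposition removes the Pietsch constant from [Tro08, Prop. 2.3]. It also shows that the rate $1/t$ cannot be improved using the $(\infty,2)$ norm alone.

### 2.3. Proof of Theorem 1.3

Let $G=B^*B$. By [Tro08, Thm. 3.1], a matrix $D$ admits a factorization $B=TD$ with $\|T\|\le\alpha$ exactly when $G\preceq\alpha^2D^2$. Optimal factorizations therefore correspond to diagonal matrices $E\succeq G$ of least trace, with $D^2$ proportional to $E$.

Suppose $G$ has nonnegative entries. The diagonal matrix of row sums is feasible, because subtracting $G$ from it leaves a graph Laplacian. Every feasible $E$ satisfies $\operatorname{trace}E\ge\mathbf 1^*G\mathbf 1$, and equality forces $(E-G)\mathbf 1=0$. Thus *the optimal weights rank the columns by the row sums of $G$.* We will plant many harmless columns with large row sums.

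Set $m=\lfloor1/(4\varepsilon)\rfloor-2\ge23$. Let $A$ be the orthogonal direct sum of $q$ blocks of each of two kinds.

- A *star* has $L$ hub columns equal to $e_0$, and $Lm$ leaf columns $m^{-1/2}e_0+(1-1/m)^{1/2}e_j$ for $1\le j\le Lm$.
- A *stack* has $2L$ copies of one unit vector.

There are $qL(m+3)$ columns. The Gram matrix of a star is a rank-one matrix of norm $2L$ plus a diagonal matrix of norm at most one, so $\|A\|^2\le2L+1$. It follows that $s=q(m+2)$ is at most $2\operatorname{st.rank}(A)$ once $2L\ge m+2$.

Let $L\to\infty$, so that the draws become independent, and then let $q\to\infty$. The numbers of hubs and leaves drawn from a given star converge to independent Poisson variables with means $\lambda$ and $\lambda m$, where $\lambda=(m+2)/(m+3)$. The number drawn from a given stack converges to a Poisson variable with mean $2\lambda$.

In the limit, a star receives a hub with probability above $1/2$. By Chebyshev's inequality, it receives at least $m/2$ leaves with probability above $1/2$. Changing one draw affects at most two blocks, so the number of blocks with any given property has variance $O(s)$ by the Efron–Stein inequality. Hence both of the following hold with probability tending to one.

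1. At least $q/4$ stars receive a hub and at least $m/2$ leaves.
2. Some stack receives exactly $N=\lceil\sqrt m/2\rceil$ columns.

The hubs in the first event have row sums at least $1+\sqrt m/2>N$. The columns in the second have row sum $N$. Since $\varepsilon s\le q/4$, these $N$ identical columns all survive, and
$$
\|A_\tau\|^2\ge N\ge\frac{\sqrt m}{2}\ge\frac1{5\sqrt\varepsilon}.\qquad∎
$$

## 3. Reducing the Norm

### 3.1. The repeated basis

The double identity $[\,\mathrm I\ |\ \mathrm I\,]$ appears in [Tro08, Sec. 2.1] to explain why pruning is needed. We use more copies and tilt the basis slightly. Repeating each column $L$ times preserves the stable rank, and the sample converges to a sample with replacement as $L\to\infty$.

**Proposition 3.1.** *For every $\delta>0$ and every integer $t\ge1$, we have $\varepsilon_{\rm norm}(\delta,t)\ge\mathrm e^{-\delta}\delta^{t-1}/t!$.*

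*Proof.* Take unit vectors $v_1,\dots,v_q$ whose pairwise inner products equal $q^{-2}$, and repeat each $L$ times. The stable rank is $q/(1+(q-1)q^{-2})\ge q-1$. Set $s=\lfloor\delta(q-1)\rfloor$.

If $\tau$ contains $t$ copies of $v_j$ and any further column, then $\|A_\tau^*v_j\|_2^2>t$. So an acceptable set $\tau$ either has at most $t$ elements or contains fewer than $t$ copies of each vector. If $K$ of the vectors are drawn exactly $t$ times, at least $K-t$ columns must be discarded. As $L\to\infty$ and then $q\to\infty$, we have $\mathbb EK/q\to\mathrm e^{-\delta}\delta^t/t!$ and $s/q\to\delta$. ∎

### 3.2. A potential with a barrier

The trace exponential produces Poisson tails, but it allows individual eigenvalues to cross the target. We replace the exponential by
$$
F(y)=-\log(1-\mathrm e^y)=\sum_{k\ge1}\frac{\mathrm e^{ky}}k,\qquad y<0.
$$
This function is close to $\mathrm e^y$ far from zero, and it blows up at zero. It is increasing and convex, so $\operatorname{trace}F$ is monotone and convex on negative definite matrices.

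We need a standard form of the Golden–Thompson inequality [Bha97, Sec. IX.3]. For symmetric $Y,Z$ and every integer $k\ge1$,
$$
\operatorname{trace}\,\mathrm e^{k(Y+Z)}\le\operatorname{trace}\big(\mathrm e^{Z/2}\mathrm e^Y\mathrm e^{Z/2}\big)^k.\tag{3.1}
$$

**Proposition 3.2.** *Let $Z\prec0$, let $0\preceq X\preceq\mathrm I$, and let $\vartheta\ge0$. Suppose that*
$$
(\mathrm e^\vartheta-1)\operatorname{trace}(F'(Z)X)\le x<1.
$$
*Then $Z+\vartheta X\prec0$, and $\operatorname{trace}F(Z+\vartheta X)\le\operatorname{trace}F(Z)-\log(1-x)$.*

*Proof.* Put $W=\mathrm e^Z$ and $W_+=W+(\mathrm e^\vartheta-1)W^{1/2}XW^{1/2}$. Since $\mathrm e^{\vartheta X}\preceq\mathrm I+(\mathrm e^\vartheta-1)X$, inequality (3.1) gives
$$
\operatorname{trace}\,\mathrm e^{k(Z+\vartheta X)}\le\operatorname{trace}W_+^k.\tag{3.2}
$$
Because $F'(Z)=W(\mathrm I-W)^{-1}$, we can factor
$$
\mathrm I-W_+=(\mathrm I-W)^{1/2}(\mathrm I-K)(\mathrm I-W)^{1/2},
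\qquad K=(\mathrm e^\vartheta-1)F'(Z)^{1/2}XF'(Z)^{1/2}.
$$
The matrix $K$ is positive semidefinite with trace at most $x$. Thus $W_+\prec\mathrm I$ and $\det(\mathrm I-K)\ge1-x$.

Divide (3.2) by $k$ and sum over $k$. The right side sums to $-\log\det(\mathrm I-W_+)\le\operatorname{trace}F(Z)-\log(1-x)$. Convergence of the left side forces $Z+\vartheta X\prec0$, and its sum is $\operatorname{trace}F(Z+\vartheta X)$. ∎

### 3.3. An algorithm for the norm

The argument applies to summands of any rank. The quantity $\psi$ below is the usual Chernoff factor.

**Theorem 3.3.** *Let $0\preceq X_j\preceq\mathrm I$ for $1\le j\le n$. Draw $s$ of these matrices uniformly without replacement, and put $M=(s/n)\sum_jX_j$. Suppose that $0<\delta<t$ and*
$$
\|M\|\le\delta,\qquad \psi:=\mathrm e^{-\delta}(\mathrm e\delta/t)^t\le\frac1{2\mathrm e}.
$$
*There is a rule that keeps or discards each matrix as it is drawn, such that the kept matrices always have a sum of norm at most $t$, and*
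$$
\mathbb E(\text{number discarded})\le2\mathrm e\,t\cdot\frac{\operatorname{trace}M}{\delta}\cdot\psi.
$$

If $s=n$, nothing needs to be discarded, so assume $s<n$. Set
$$
\theta=\log\frac t\delta,\qquad\beta=\mathrm e^\theta-1,\qquad\gamma=\frac1{t-\delta},\qquad\rho=(1+\gamma)\beta,\qquad p_i=\frac{s-i}{n-i}.
$$
After $i$ draws, let $S_i$ be the sum of the kept matrices, and let $R_i$ be the sum of the undrawn ones.

> **Algorithm 1.** For $i=1,\dots,s$:
> 1. Form $Z_i=\theta S_{i-1}+\rho p_iR_{i-1}-\theta t\,\mathrm I$.
> 2. Draw the next matrix $X$, and compute $x_i=\beta(1-p_i)\operatorname{trace}(F'(Z_i)X)$.
> 3. Keep $X$ if $x_i\le\gamma/(1+\gamma)$. Otherwise discard it.

*Proof.* Define $Y_i=\theta S_i+\rho p_iR_i-\theta t\,\mathrm I$. We show inductively that $Y_i\prec0$. At the outset,
$$
Y_0=\rho M-\theta t\,\mathrm I\preceq(\rho\delta-\theta t)\,\mathrm I=\log(\mathrm e\psi)\,\mathrm I\prec0.
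$$
Write $\mathbb E_i$ for expectation given the first $i-1$ draws. Since $p_{i-1}-p_i=(1-p_i)/(n-i+1)$,
$$
Y_{i-1}-Z_i=\rho(1-p_i)\,\mathbb E_iX\succeq0.\tag{3.3}
$$
In particular, $Z_i\prec0$.

Suppose $X$ is kept. Because $\rho\ge\theta$,
$$
Y_i=Z_i+(\theta-\rho p_i)X\preceq Z_i+\theta(1-p_i)X.
$$
Convexity gives $\mathrm e^{\theta(1-p_i)}-1\le\beta(1-p_i)$, so Proposition 3.2 applies with $x=x_i$. It yields $Y_i\prec0$ and
$$
\operatorname{trace}F(Y_i)-\operatorname{trace}F(Z_i)\le\frac{x_i}{1-x_i}\le(1+\gamma)x_i.
$$
If $X$ is discarded, then $Y_i\preceq Z_i$ and $\gamma<(1+\gamma)x_i$. In both cases,
$$
\operatorname{trace}F(Y_i)+\gamma\,\mathbf 1\{\text{discard}\}\le\operatorname{trace}F(Z_i)+(1+\gamma)x_i.
$$
By (3.3) and convexity, the conditional expectation of the right side is
$$
\operatorname{trace}F(Z_i)+\operatorname{trace}\big(F'(Z_i)(Y_{i-1}-Z_i)\big)\le\operatorname{trace}F(Y_{i-1}).
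$$

At the end, $Y_s=\theta(S_s-t\,\mathrm I)\prec0$, which is the norm bound. Sum over the steps and use $Y_s\succeq-\theta t\,\mathrm I$ to obtain
$$
\gamma\,\mathbb E(\text{number discarded})\le\operatorname{trace}\big[F(\rho M-\theta t\,\mathrm I)-F(-\theta t)\,\mathrm I\big].
$$
The function $\lambda\mapsto F(\rho\lambda-\theta t)-F(-\theta t)$ is convex and vanishes at zero. On $[0,\delta]$, it is therefore at most $(\lambda/\delta)F(\rho\delta-\theta t)$. Finally, $F(\rho\delta-\theta t)=-\log(1-\mathrm e\psi)\le2\mathrm e\psi$ and $1/\gamma\le t$. ∎

### 3.4. Proof of (1.2)

The lower bound is Proposition 3.1. For the upper bound, apply Theorem 3.3 with $X_j=a_ja_j^*$, where $a_j$ is the $j$th column of $A$. Here $\operatorname{trace}M=s$ and $\|M\|=s/\operatorname{st.rank}(A)\le\delta$. Therefore
$$
\varepsilon_{\rm norm}(\delta,t)\le\frac{2\mathrm e\,t}\delta\cdot\mathrm e^{-\delta}\Big(\frac{\mathrm e\delta}t\Big)^t.\tag{3.4}
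$$
This bound also holds when $\psi>1/(2\mathrm e)$, since its right side then exceeds one. Stirling's inequality $t!\le\mathrm e\sqrt t\,(t/\mathrm e)^t$ and the estimate $2\mathrm e^2<15$ complete the proof. ∎

At $\delta=2$ and $t=9$, the right side of (3.4) is below $0.036$, which is the numerical claim in Section 1.1.

## 4. Reducing the Condition Number

### 4.1. Signed lines

A repeated basis forces only about $\delta/2$ of a small sample to be discarded, however small $u$ is. Its inner products are much larger than they need to be. A worse example has many inner products just above $u$ in magnitude. Our construction is in the spirit of the mutually unbiased bases of Wocjan and Beth [WB05].

**Proposition 4.1.** *Let $p$ be a prime with $p+1<1/u$. For every $\delta>0$,*
$$
\varepsilon_{\rm cond}(\delta,u)\ge\tfrac12\,p(p+1)\,\delta\,\exp\{-(p^2+p+1)\delta\}.
$$

*Proof.* The projective plane of order $p$ has $v=p^2+p+1$ points and $v$ lines. Each line has $p+1$ points, each point lies on $p+1$ lines, and two distinct lines meet in exactly one point.

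Index the rows of a matrix $B$ by the points. For each line, include as columns all vectors that equal $\pm(p+1)^{-1/2}$ on the line and vanish elsewhere. Summing over the signs shows that $BB^*$ is a multiple of the identity, so $\operatorname{st.rank}(B)=v$.

Two columns on distinct lines have a Gram matrix with eigenvalues $1\pm1/(p+1)$. By interlacing, every set $\tau$ that contains such a pair has $\kappa^2>(1+u)/(1-u)$.

Let $A$ be the direct sum of $q$ copies of $B$, with every column repeated $L$ times, and set $s=\lfloor\delta vq\rfloor$. Let $L\to\infty$ and then $q\to\infty$. The probability that a given copy receives exactly two columns, on distinct lines, tends to
$$
\tfrac12(\delta v)^2\,\mathrm e^{-\delta v}\,(1-1/v).
$$
Each such copy forces a discard. Multiply by $q/s\to1/(\delta v)$. ∎

### 4.2. An algorithm for the condition number

Reveal a $\delta$-sample in random order, and assume $\delta<1$. Since $\|A\|\ge1$, we have $s\le\delta n$. Given the past, the next column $a$ satisfies
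$$
\mathbb E_i\,aa^*\preceq\nu\,\mathrm I,\qquad\text{where}\quad\nu=\frac{\|A\|^2}{n-s}\quad\text{and}\quad\nu s\le\frac\delta{1-\delta}.\tag{4.1}
$$

Put $\omega=\delta/u^2$ and $\eta=\omega^{1/4}$. Define increasing barriers by $u_i^2=(1-\eta+\eta i/s)\,u^2$. Let $\tau$ be the set kept so far, and let $H=A_\tau^*A_\tau-\mathrm I$. We write $|H|=(H^2)^{1/2}$.

> **Algorithm 2.** Start with $\tau$ empty. For $i=1,\dots,s$:
> 1. Draw the next column $a$, and form $h=A_\tau^*a$.
> 2. Compute $x_i=u_i^{-2}\,h^*(\mathrm I-|H|/u_i)^{-1}h$.
> 3. Add the column to $\tau$ if $x_i\le1-\eta$. Otherwise discard it.

**Theorem 4.2.** *Let $0<u<1$ and $\omega=\delta/u^2\le2^{-16}$. On any $\delta$-sample of size $s$, Algorithm 2 ends with $\|A_\tau^*A_\tau-\mathrm I\|<u$. The expected number of discards is at most $\tfrac12\omega s\,(1+\mathrm C\omega^{1/4})$.*

*Proof.* We maintain $\|H\|<u_i$ after step $i$. The potential is
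$$
\Phi_i(H)=-\log\det(\mathrm I-H^2/u_i^2)\ge0.
$$
For the matrix $H$ at the start of step $i$, put $\Psi_i=\operatorname{trace}\big(H^2(u_i^2\,\mathrm I-H^2)^{-1}\big)$.

*Moving the barrier.* The function $z\mapsto-\log(1-\lambda^2/z)$ is convex for $z>\lambda^2$, with derivative $-\lambda^2/(z(z-\lambda^2))$. Hence
$$
\Phi_i(H)\le\Phi_{i-1}(H)-(\eta/s)\Psi_i.
$$

*Adding a column.* Let $H_+$ be the enlarged matrix. The Schur complements of $\mathrm I\pm H/u_i$ in $\mathrm I\pm H_+/u_i$ are
$$
1-u_i^{-2}\,h^*(\mathrm I\pm H/u_i)^{-1}h\ \ge\ 1-x_i.
$$
So a kept column preserves the norm bound and raises $\Phi_i$ by at most $-2\log(1-x_i)\le2x_i/\eta$. Write $\Xi=\sum_i\mathbb Ex_i$, which is finite because the sample space is finite. The potential starts at zero and stays nonnegative, so
$$
\sum_i\mathbb E\Psi_i\le\frac{2s}{\eta^2}\,\Xi.\tag{4.2}
$$

*Averaging.* By (4.1), $\mathbb E_i\,hh^*\preceq\nu(\mathrm I+H)$. For an eigenvalue $\lambda$ of $H$, put $y=|\lambda|/u_i<1$. Since $y\le\eta+y^2/(4\eta)$ and $\eta\le1/16$,
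$$
\frac1{1-y}\le1+y+\frac{2y^2}{1-y^2}\le1+\eta+\frac1\eta\cdot\frac{y^2}{1-y^2}.
$$
The numbers $1+\lambda$ lie in $[0,2]$, and their sum is $|\tau|\le i-1$. Therefore
$$
\mathbb E_i\,x_i\le\frac\nu{u_0^2}\Big[(1+\eta)(i-1)+\frac2\eta\,\Psi_i\Big].
$$
Put $\omega'=\nu s/u_0^2$. Since $\delta\le\eta$, we have $\omega'\le\omega/(1-\eta)^2\le2\eta^4$. Sum over $i$ and insert (4.2):
$$
\Xi\le\tfrac12(1+\eta)\,\omega's+\frac{4\omega'}{\eta^3}\,\Xi\le\tfrac12(1+\eta)\,\omega's+8\eta\,\Xi.
$$
By Markov's inequality, the expected number of discards is at most
$$
\frac{\Xi}{1-\eta}\le\frac{\omega s}2\cdot\frac{1+\eta}{(1-\eta)^3(1-8\eta)}\le\frac{\omega s}2\,(1+\mathrm C\eta).\qquad∎
$$

### 4.3. Proof of Theorem 1.2

The output of Algorithm 2 has squared singular values in $[1-u,1+u]$. Both upper bounds follow from Theorem 4.2, together with the trivial bound $\varepsilon_{\rm cond}\le1$ when $\omega>2^{-16}$.

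For the lower bounds, monotonicity in $\delta$ lets us assume $\delta\le u^2$. If $u<1/3$, apply Proposition 4.1 with the largest prime $p<1/u-1$. Then $p^2+p+1\le u^{-2}$, and Bertrand's postulate gives $p\ge1/(3u)$. Thus $\varepsilon_{\rm cond}\ge\omega/(18\mathrm e)$. As $u\to0$, the prime number theorem gives $pu\to1$. If also $\omega\to0$, the lower bound is $(1-o(1))\,\omega/2$.

If $u\ge1/3$, use the repeated basis of Proposition 3.1. Each vector drawn exactly twice forces a discard, so $\varepsilon_{\rm cond}\ge\delta\mathrm e^{-\delta}/2\ge\omega/(18\mathrm e)$. ∎

## 5. Future Directions

Our lower bounds concern methods that prune a uniform sample. They do not determine the best constant in the Bourgain–Tzafriri theorem, where any columns may be chosen.

Three gaps remain within our setting. We do not know whether the factor $t^{3/2}$ in (1.2) can be replaced by a constant. We have not found the leading constant in Theorem 1.2 for fixed $u$; for the target $\kappa\le\sqrt3$, our bounds place the discarded fraction between $(\frac12-o(1))\delta$ and $(2+o(1))\delta$ as $\delta\to0$. Finally, Algorithm 1 needs the matrix $AA^*$, whereas Algorithm 2 reads only the sampled columns. It would be useful to attain (3.4) with an efficient rule of the second kind.

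## Appendix A. Small Samples

This appendix proves the two assertions of Theorem 1.1 about $\delta\to0$. The lower bounds follow from Proposition 3.1, because $\varepsilon_{\rm norm}(\delta,t)\ge\varepsilon_{\rm norm}(\delta,\lceil t\rceil)$. The upper bounds come from tracking how an eigenvalue climbs from one integer level to the next.

Assume $\delta\le1/2$, so that (4.1) holds with $\nu s\le2\delta$. Consider any rule that keeps or discards each column as it is drawn. Let $S_i$ be the sum of $aa^*$ over the columns kept in the first $i$ steps. For $x>0$, let $N_i(x)$ be the expected number of eigenvalues of $S_i$ above $x$.

### A.1. Climbing one level

Call numbers $0<c\le b<y$ and $\eta,w\in(0,1]$ *admissible* if
$$
(1+\eta)\Big[\frac{1-w}{y-c}+\frac w{y-b}\Big]\le1.\tag{A.1}
$$

**Proposition A.1.** *Fix admissible parameters.*

1. *Every rule satisfies*
$$
N_i(y+\eta)\le\nu\sum_{k<i}\big[N_k(c)/w+2N_k(b)/\eta^2\big].
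$$
2. *If $\delta\le\eta^2/8$, some rule always achieves $\|S_s\|<y+2\eta$ and satisfies*
$$
\mathbb E(\text{number discarded})\le\nu\sum_{k<s}\big[N_k(c)/w+4N_k(b)/\eta^2\big].
$$

*Proof.* At step $i$, write $S=S_{i-1}$. Let $P$ and $Q$ be its spectral projectors for $(b,\infty)$ and $(c,\infty)$. Split the new column as $a=a'+a''$, where $a''=Pa$. The inequality $aa^*\preceq(1+\eta)a'a'^*+(2/\eta)a''a''^*$ gives
$$
S+aa^*\preceq S'\oplus S'',\tag{A.2}
$$
where
$$
S'=S|_{\ker P}+(1+\eta)a'a'^*,\qquad S''=S|_{\operatorname{range}P}+(2/\eta)a''a''^*.
$$
By interlacing, $S'$ has at most one eigenvalue above $b$.

Call $a$ *heavy* if $\|Qa\|_2^2>w$. By (4.1) and Markov's inequality, this event has conditional probability at most $\nu\operatorname{trace}(Q)/w$. If $a$ is not heavy, then (A.1) yields $(1+\eta)\,a'^*(y\,\mathrm I-S|_{\ker P})^{-1}a'\le1$, which means that $S'\preceq y\,\mathrm I$.

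*Part 1.* Let $f(x)=\min\{1,(x-y)_+/\eta\}$. This function is nondecreasing and $(1/\eta)$-Lipschitz. Whether or not $a$ is kept, (A.2) gives
$$
\operatorname{trace}f(S_i)\le\operatorname{trace}f(S)+\mathbf 1\{\text{heavy}\}+(2/\eta^2)\|Pa\|_2^2.
$$
Take expectations, sum over the steps, and note that $N_i(y+\eta)\le\mathbb E\operatorname{trace}f(S_i)$.

*Part 2.* Put $z_i=y+\eta+\eta i/s$, and define
$$
f_i(x)=\max\Big\{0,\ \log\frac{\eta}{z_i-x}\Big\}\qquad\text{for }x<z_i.
$$
This function vanishes for $x\le y$. We maintain $S_i\prec z_i\mathrm I$. Keep $a$ exactly when it is not heavy and
$$
x_i:=(2/\eta)\,a''^*(z_i\mathrm I-S)^{-1}a''\le1/2.
$$
For a kept column, $S'\preceq y\,\mathrm I$ and $S''\prec z_i\mathrm I$, so the invariant persists. The increments of $f_i$ are at most those of $-\log(z_i-x)$. Hence the rank-one determinant formula gives
$$
\operatorname{trace}f_i(S_i)\le\operatorname{trace}f_i(S'')\le\operatorname{trace}f_i(S)-\log(1-x_i)\le\operatorname{trace}f_i(S)+2x_i.
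$$
A discarded column is heavy or has $2x_i>1$. In every case,
$$
\operatorname{trace}f_i(S_i)+\mathbf 1\{\text{discard}\}\le\operatorname{trace}f_i(S)+2x_i+\mathbf 1\{\text{heavy}\}.\tag{A.3}
$$

Let $\Gamma_i$ be the sum of $1/(z_i-\lambda)$ over the eigenvalues $\lambda>z_i-\eta$ of $S$. Then
$$
\mathbb E_i\,2x_i\le\frac{4\nu}\eta\Big[\Gamma_i+\frac{\operatorname{trace}P}\eta\Big],
\qquad
\operatorname{trace}f_i(S)\le\operatorname{trace}f_{i-1}(S)-\frac\eta s\,\Gamma_i.
$$
Since $4\nu s\le8\delta\le\eta^2$, the terms in $\Gamma_i$ have a nonpositive sum. Take expectations in (A.3) and sum over $i$. The potential starts at zero and ends nonnegative, which gives the claim. ∎

### A.2. The exponent

We claim that, uniformly over all rules and all $i\le s$,
$$
N_i(x)=O_x\big(s\,\delta^{\lceil x\rceil-1}\big)\qquad\text{for each }x>0.\tag{A.4}
$$
For $x\le1$, this follows from $\operatorname{trace}S_i\le s$. For $x>1$, take
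$$
c=b=x-1-2\eta,\qquad y=x-\eta,\qquad w=1,
$$
with $\eta$ so small that $\lceil b\rceil=\lceil x\rceil-1$. These parameters are admissible. Part 1 gives $N_i(x)=O_x(\delta)\max_kN_k(b)$, and (A.4) follows by induction on $\lceil x\rceil$.

Now fix $t>1$. Apply Part 2 with $c=b=t-1-3\eta$, with $y=t-2\eta$, and with $w=1$, choosing $\eta$ so that $\lceil b\rceil=\lceil t\rceil-1$. By (A.4), the expected number of discards is $O_t(s\,\delta^{\lceil t\rceil-1})$.

### A.3. The constant at integer levels

Fix $w\in(0,1)$. We claim that, for each integer $\ell\ge1$, there is a number $c_\ell\in(0,\ell)$, depending only on $\ell$ and $w$, such that every rule satisfies
$$
N_i(c_\ell)\le\frac{\nu^{\ell-1}i^\ell}{w^\ell\,\ell!}+O_{\ell,w}(s\delta^\ell).\tag{A.5}
$$
For $\ell=1$, take $c_1=w$ and use $\operatorname{trace}S_i\le i$.

Given $c_\ell$, set $c=c_\ell$, $b=\ell+\eta$, and $y=\ell+1-2\eta$. At $\eta=0$, the left side of (A.1) equals
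$$
\frac{1-w}{\ell+1-c_\ell}+w<1.
$$
So the parameters are admissible for small $\eta>0$. By (A.4), $N_k(b)=O_{\ell,w}(s\delta^\ell)$. Part 1 and the inequality $\sum_{k<i}k^\ell\le i^{\ell+1}/(\ell+1)$ now give (A.5) for $\ell+1$, with $c_{\ell+1}=\ell+1-\eta$.

For an integer $t\ge2$, apply Part 2 with the parameters just chosen for $\ell=t-1$. Here $y+2\eta=t$, and the same summation gives, for small $\delta$,
$$
\varepsilon_{\rm norm}(\delta,t)\le\frac1{w^t\,t!}\Big(\frac\delta{1-\delta}\Big)^{t-1}+O_{t,w}(\delta^t).
$$
Divide by $\delta^{t-1}$, let $\delta\to0$, and then let $w\to1$. This completes the proof of Theorem 1.1. ∎
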